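# Only Team Defeat Permits Linear Elimination of Local Transitive Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Propositional defeasible logic has linear complexity when every priority between rules is stated explicitly. We ask what it costs to read the stated priorities transitively. Cost is the size of the smallest ordinary defeasible theory that gives the same conclusions under every addition of facts and rules.

With team defeat, the cost is linear if priorities are local, that is, stated only between rules with equal or complementary heads. Inference then takes linear time. Without locality, the worst-case cost for theories of size $N$ is $\Theta(N^{3/2}/\sqrt{\log N})$. For every other way of resolving conflicts that satisfies three basic conditions, individual defeat included, the worst-case cost is at least $N^{2-o(1)}$, even for local priorities. The lower bounds use no complexity assumptions.

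## 1 Introduction

Defeasible logic is one of the few non-monotonic logics in which propositional inference takes linear time. Maher [15] proved this by transforming away the superiority relation, following [3], and propagating conclusions through the remaining rules. He identified cheap elimination of priorities as one cause of the low complexity. He considered team defeat, which lets several rules share the work of overriding their opponents, to be irrelevant to it. Indeed, the variant in which one rule must override all its opponents [2], called individual defeat, is also reported to be linear [16].

In these results the superiority relation need not be transitive, and each of its pairs counts towards the size of the input. But priorities are often meant to form a partial order, as in courteous logic programs [9] and ordered logic programs [6]. A partial order is naturally specified by a few pairs from which the rest follow. Listing the rest may square the size of the theory. We ask whether this can be avoided.

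We show that the answer turns on team defeat. A *policy* is a way of deciding conflicts that lies between individual and team defeat, is monotone, and ignores duplicate rules. The *cost* of a theory with transitive priorities is the size of the smallest ordinary theory that simulates it under all additions of facts and rules. The worst-case costs for theories of size $N$ are as follows.

| policy | local priorities | arbitrary priorities |
|---|---|---|
| team defeat | $O(N)$ | $\Theta(N^{3/2}/\sqrt{\log N})$ |
| individual defeat | $N^{2-o(1)}$ | $N^{2-o(1)}$ |
| any other policy | at least $N^{2-o(1)}$ | at least $N^{2-o(1)}$ |

The first entry comes with a linear time algorithm. The lower bounds concern size, not running time. They hold however the simulating theory is found, and whatever new atoms, priorities and recursion it uses.

Our notion of simulation is due to Maher [16], who showed that team and individual defeat simulate each other at polynomial cost when priorities are explicit and only facts are added. We know of no earlier superlinear lower bound on eliminating transitivity from defeasible theories.

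The proofs draw on circuit complexity. Undecided inputs expose a monotone computation inside a non-monotonic theory, much as they do in hazard-free circuits [10]. For one class of policies we then use the clique bound of Razborov and of Alon and Boppana [18, 1], which Choudhury et al. [5] have applied similarly to orthogonal vectors. The remaining policies need a different argument. Its closest precedent is the work of Katz, Jukna and Sergeev [13, 11, 19] on matrices that have almost linear OR-circuits while their complements need almost quadratic ones. Those bounds concern acyclic circuits of disjunctions with many outputs. Ours allows conjunction and recursion, concerns a single output, and requires that output to be correct only on two widely separated classes of inputs.

The next section defines the logics. Section 3 presents the transformation behind the upper bounds, and Section 4 proves the lower bounds. We end by discussing what they show about the design of the logic.

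## 2 Defeasible Logic with Transitive Priorities

### 2.1 An Informal Presentation

Consider the following regulations for a pedestrian zone.

$$
\begin{array}{lrcl}
r_1: & vehicle & \Rightarrow & \neg mayEnter\\
r_2: & delivery & \Rightarrow & mayEnter\\
r_3: & night & \Rightarrow & \neg mayEnter\\
r_4: & ambulance & \Rightarrow & mayEnter
\end{array}
$$

Each rule is an exception to the one before, so we state $r_4>r_3>r_2>r_1$. Ordinary defeasible logic does not admit an ambulance unless it is making a delivery, because $r_4>r_1$ has not been stated. Under the transitive reading the ambulance may enter. The priority passes through $r_3$ and $r_2$ whether or not they are applicable.

When the order is partial we must also say how several rules combine. Team defeat asks that each opposing rule be overridden by some supporting rule. Individual defeat asks that one supporting rule override them all. There are many intermediate choices. We might allow teams of at most three rules, or ask that any two opposing rules have a common superior.

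### 2.2 Formal Definition

We use the notation of [15]. A *theory* $D=(F,R,>)$ has a finite set $F$ of literals (the facts), a finite set $R$ of labelled rules, and an acyclic relation $>$ on $R$. A rule $r$ has a finite set $A(r)$ of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). The complement of a literal $q$ is ${\sim}q$. We write $R[q]$ for the rules with head $q$, $R_s[q]$ for the strict ones, and $R_{sd}[q]$ for those that are not defeaters.

The transitive closure of $>$ is written $\succ$. The *size* $|D|$ is the number of symbols in $D$, where an atom or label is one symbol and only the pairs of $>$ are counted. $D$ is *local* if $r>r'$ holds only for rules with equal or complementary heads.

A *contest* consists of a finite set of *defenders*, a finite set of *attackers*, and a relation saying which defenders *beat* which attackers. For contests $X$ and $X'$ we write $X\sqsubseteq X'$ if there are maps $f$ from the defenders of $X$ to those of $X'$, and $g$ from the attackers of $X'$ to those of $X$, such that

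$$t \text{ beats } g(s') \text{ in } X \quad\text{implies}\quad f(t) \text{ beats } s' \text{ in } X'.$$

**Definition 1.** A *policy* declares each contest *won* or *lost*, subject to three conditions.

- **(P1)** If some defender beats every attacker, the contest is won.
- **(P2)** If the contest is won, then it has a defender, and each attacker is beaten by some defender.
- **(P3)** If $X$ is won and $X\sqsubseteq X'$, then $X'$ is won.

Condition (P3) says that a win survives adding a defender, removing an attacker, letting a defender beat more attackers, and duplicating rules or merging duplicates. *Individual defeat* wins only the contests that (P1) requires. *Team defeat* wins all that (P2) permits. The two intermediate choices in Section 2.1 are also policies.

### 2.3 Proof Theory

Conclusions have the forms $\pm\Delta q$ and $\pm\partial q$. They assert that $q$ is provable, or demonstrably unprovable, definitely or defeasibly. It is convenient to present each pair of inference rules as one equation.

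A *valuation* $v$ gives each $\Delta q$ and $\partial q$ a value in $\{0,\frac12,1\}$, where $\frac12$ means undecided. We use Kleene's connectives: $\wedge$ is minimum, $\vee$ is maximum, and $\overline{x}=1-x$. The value of a rule is $v(r)=\bigwedge_{a\in A(r)}v(\partial a)$. A rule is *applicable* if its value is 1 and *discarded* if its value is 0.

Fix a policy. For a literal $q$, defenders are drawn from $R_{sd}[q]$, attackers are drawn from $R[{\sim}q]$, and $t$ beats $s$ when $t\succ s$. Define $W_q(v)$ to be

- $1$, if the applicable defenders win against the undiscarded attackers;
- $0$, if the undiscarded defenders lose against the applicable attackers;
- $\frac12$, otherwise.

By (P3) the first two cases are exclusive, and each persists when undecided values become decided. Hence the equations

$$
v(\Delta q)=[q\in F]\vee\bigvee_{r\in R_s[q]}\ \bigwedge_{a\in A(r)}v(\Delta a),
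\qquad
v(\partial q)=v(\Delta q)\vee\bigl(\overline{v(\Delta{\sim}q)}\wedge W_q(v)\bigr)
$$

have a least solution in the order that places $\frac12$ below both 0 and 1. The values 1 in this solution are the positive conclusions of $D$, and the values 0 are the negative ones.

If we use team defeat, and $>$ in place of $\succ$, these are exactly the inference rules of [15]. A theory read in that way is called *ordinary*. All other theories in this paper are read with $\succ$.

An *addition* $H$ is a finite set of facts and rules, with new labels and no priorities. The following is the instance of [16, Definition 3] for such additions.

**Definition 2.** An ordinary theory $D'$ *simulates* $D$ under a policy $\pi$ if, for every addition $H$ that avoids the atoms occurring in $D'$ but not in $D$, the theories $D+H$ and $D'+H$ have the same conclusions about the atoms of $D+H$. The least size of such a $D'$ is $\mathrm{cost}_\pi(D)$.

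## 3 The Transformation

We first show that eliminating priorities reduces to computing the functions $W_q$. We then compute them economically for team defeat.

### 3.1 Eliminating Priorities

Suppose that we have an acyclic circuit of Kleene connectives that computes every $W_q$ of $D$ from the values of the rules. Its size is its number of gates and wires.

**Definition 3.** The ordinary theory $\mathit{Elim}(D)$ has the facts and rules of $D$, a new atom for each input and gate of the circuit, and these further rules:

1. $A(r)\Rightarrow g$, if $g$ is the input for rule $r$;
2. $g_1,\dots,g_i\Rightarrow g$, if $g$ is the conjunction of $g_1,\dots,g_i$;
3. $g_1\Rightarrow g$, …, $g_i\Rightarrow g$, if $g$ is their disjunction;
4. $\Rightarrow g$ and $g_1\Rightarrow\neg g$, if $g$ is the negation of $g_1$;
5. $c_q: g\Rightarrow q$, if $g$ computes $W_q$.

Its only priorities are $c_q>s$ for $s\in R[{\sim}q]$.

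The new rule $c_q$ wins on behalf of the rules for $q$. It also attacks ${\sim}q$ and cannot be overridden, so we must check that this does no harm.

**Proposition 1.** For every policy, $\mathit{Elim}(D)$ simulates $D$. It can be constructed in time linear in the sizes of $D$ and the circuit.

*Proof.* The time bound is clear. Fix an addition $H$. In a solution for $\mathit{Elim}(D)+H$, the equations for a new atom $g$ say exactly that $\Delta g$, $\Delta\neg g$ and $\partial\neg g$ have value 0, and that $\partial g$ has the value computed by the circuit. We show that, given these values, the remaining equations are those of $D+H$. The solutions, and hence the least solutions, then correspond.

Fix a literal $q$ and a valuation. Let $w$ and $\tilde w$ be the values of $W_q$ and $W_{\sim q}$ formed from the rules of $D$ alone. Put

$$a=\bigvee_{t\in R_{sd}[q]}v(t),\qquad e=\bigwedge_{s\in R[\sim q]}\overline{v(s)},$$

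and define $a'$ and $e'$ in the same way from the rules of $H$. By (P1) and (P2), $a\wedge e\le w\le a$.

An added attacker is unbeaten, so its presence loses any contest. An added defender beats nothing, so by (P1)–(P3) it changes the outcome only when there are no attackers and no original defenders. Thus the value of $W_q$ in $D+H$ is

$$e'\wedge\bigl(w\vee(a'\wedge e)\bigr).$$

In $\mathit{Elim}(D)+H$ its value is

$$(a\vee a'\vee w)\wedge(e\vee w)\wedge e'\wedge\overline{\tilde w}
\;=\;e'\wedge\bigl(w\vee(a'\wedge e)\bigr)\wedge\overline{\tilde w}.$$

It remains to show that $e\le\overline{\tilde w}$ and $w\le\overline{\tilde w}$. The first holds because $\tilde w\le\bigvee_{s\in R[\sim q]}v(s)$.

For the second it suffices, by symmetry, to show that $w=1$ implies $\tilde w=0$. Suppose $w=1$, and let $t$ be $\succ$-maximal among the applicable rules of $R_{sd}[q]$. If an undiscarded $s\in R[{\sim}q]$ had $s\succ t$, then (P2) would give an applicable $t'\in R_{sd}[q]$ with $t'\succ s\succ t$, contrary to the choice of $t$. So $t$ is an applicable attacker of ${\sim}q$ that no undiscarded rule beats. By (P2), $\tilde w=0$. $\Box$

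For individual defeat we can take

$$W_q=\bigvee_{t\in R_{sd}[q]}\Bigl(v(t)\wedge\bigwedge_{s\in R[\sim q],\ t\not\succ s}\overline{v(s)}\Bigr).$$

**Corollary 1.** Under individual defeat, every theory of size $N$ has cost $O(N^2)$.

### 3.2 Team Defeat

A *network for $q$* is a directed acyclic graph whose nodes include $R_{sd}[q]$ and $R[{\sim}q]$, and in which $t\in R_{sd}[q]$ has a path to $s\in R[{\sim}q]$ exactly when $t\succ s$.

Given a network, introduce a gate $o(x)$ for each node $x$. It is the disjunction of the gates $o(y)$ over all edges $y\to x$, together with $v(x)$ if $x\in R_{sd}[q]$. For an attacker $s$, the gate $o(s)$ computes the disjunction of the defenders that beat $s$. Under team defeat, therefore,

$$W_q=\bigvee_{t\in R_{sd}[q]}v(t)\ \wedge\bigwedge_{s\in R[\sim q]}\bigl(\overline{v(s)}\vee o(s)\bigr).$$

This circuit is linear in the size of the network.

In a local theory, the stated priorities among the rules for $q$ and ${\sim}q$ already form a network for $q$. Each rule and each priority belongs to just two of these networks, so the whole circuit can be written down in linear time. The conclusions of an ordinary theory can be computed in time linear in its size [15]. We obtain the following.

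**Theorem 1.** Under team defeat, a local theory of size $N$ has cost $O(N)$. A simulating theory, and all the conclusions, can be computed in $O(N)$ time.

Without locality, the paths that matter to one literal may run through the entire theory. Here we use a theorem of Lupanov [14, 11]: for every $n\times n$ Boolean matrix $M$, $n\ge2$, there is an acyclic graph with $O(n^2/\log n)$ nodes and edges, including $n$ sources and $n$ sinks, in which source $i$ reaches sink $j$ exactly when $M_{ij}=1$.

**Proposition 2.** Under team defeat, every theory of size $N$ has cost $O(N^{3/2}/\sqrt{\log N})$.

*Proof.* Let $n_q=|R[q]|+|R[{\sim}q]|$, so that $\sum_q n_q\le2N$, and let $n_0=\sqrt{N\log N}$. For each of the at most $2N/n_0$ literals with $n_q>n_0$, use the whole graph $(R,>)$ as the network. For every other literal use Lupanov's graph, which has size $O(n_q\,n_0/\log n_0)$. The total is $O(N^2/n_0+Nn_0/\log n_0)$, as required. $\Box$

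## 4 The Lower Bounds

We begin by extracting a monotone computation from any simulating theory. We use it first to show that Proposition 2 is optimal, and then to treat the other policies.

### 4.1 Horn Programs

A *program* is a finite set of propositional definite clauses, each with at most two body atoms. Some atoms are *inputs*, and these do not occur as heads. Recursion is allowed. A program derives atoms from a set of inputs by forward chaining. Fixing inputs, or identifying inputs with one another, does not increase the number of clauses.

The hard theories below have no facts and only defeasible rules. Their bodies consist of *parameters*, which are atoms that occur in no head. An assignment $\alpha$ of values in $\{0,\frac12,1\}$ to the parameters gives a value to every rule, and so determines $W_q(\alpha)$. We encode $\alpha$ by the set of inputs

$$\{p^+:\alpha(p)=1\}\cup\{p^-:\alpha(p)=0\}.$$

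**Lemma 1.** Let $D$ be such a theory and $\pi$ a policy. There is a program with $O(\mathrm{cost}_\pi(D)+|D|)$ clauses such that, for every $\alpha$ and every head $q$ of $D$, the program derives the atom $+\partial q$ exactly when $W_q(\alpha)=1$, and the atom $-\partial q$ exactly when $W_q(\alpha)=0$.

*Proof.* Let $D'$ be a smallest simulating theory. For each parameter $p$ take an atom $p^*$ occurring in neither theory. The addition $H_\alpha$ contains $p^*\Rightarrow p$ for every $p$. It also contains $\Rightarrow p^*$ if $\alpha(p)=1$, and $p^*\Rightarrow p^*$ if $\alpha(p)=\frac12$. In $D+H_\alpha$, each $\partial p$ has value $\alpha(p)$, and so $\partial q$ has value $W_q(\alpha)$. By simulation, $\partial q$ has that value in $D'+H_\alpha$ too.

In $D'+H_\alpha$ the value of $\partial p^*$ is $\alpha(p)$. We take $+\partial p^*$ and $-\partial p^*$ as the inputs $p^+$ and $p^-$. The inference rules for the atoms of $D$ and $D'$ do not depend on $\alpha$. Introduce an atom for each conclusion about these, and atoms stating that a rule is applicable or discarded. Each of these atoms is inferred when a formula built from the others by $\wedge$ and $\vee$ holds. The formulas have total length $O(|D'|+|D|)$, because each priority of $D'$ contributes at most once to the conditions for $+\partial$ and once to those for $-\partial$. Naming their subformulas gives the program. $\Box$

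One parameter, $\mathit{nil}$, will always be given the value 0. A rule with body $\mathit{nil}$ is a *connector*. It transmits priorities but takes part in no contest.

### 4.2 Priorities That Are Not Local

A theory can state one complicated hierarchy and use it for many literals. We show that a simulating theory must pay for it each time. The last step of the proof adapts the direct sum argument of Galbiati and Fischer [8] to recursive programs.

**Theorem 2.** Under team defeat, the largest cost of a theory of size at most $N$ is $\Theta(N^{3/2}/\sqrt{\log N})$.

*Proof.* The upper bound is Proposition 2. For an $n\times n$ Boolean matrix $M$, let

$$f_M(x,y)=\bigvee_i x_i\ \wedge\ \bigwedge_j\Bigl(y_j\vee\bigvee_{i:\,M_{ij}=1}x_i\Bigr).$$

If $x_i$ is the only true $x$ and $y_j$ the only false $y$, then $f_M=M_{ij}$. So there are $2^{n^2}$ distinct functions $f_M$. Up to renaming, there are at most $(3\sigma+2n+2)^{3\sigma}$ programs with these inputs, a designated output and at most $\sigma$ clauses. For $\sigma=\lfloor n^2/(7\log_2n)\rfloor$ and large $n$ this is less than $2^{n^2}$. Fix $M$ such that $f_M$ needs more than $\sigma$ clauses.

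Take Lupanov's graph for $M$. Turn its nodes into connectors with a dummy head, and its edges into priorities. Let $m=\lceil n/\log n\rceil$. For each $c=1,\dots,m$, add

- rules $x_{c,i}\Rightarrow q_c$, for $i=1,\dots,n$, each superior to source $i$;
- rules $y_{c,j}\Rightarrow\neg q_c$, for $j=1,\dots,n$, each inferior to sink $j$.

The resulting theory $D$ has size $O(n^2/\log n)$.

Let each $x_{c,i}$ range over $\{\frac12,1\}$ and each $y_{c,j}$ over $\{\frac12,0\}$. The program of Lemma 1 then has $m$ disjoint blocks of inputs $x^+_{c,i},y^-_{c,j}$. Its atom $+\partial q_c$ computes $f_M$ on block $c$.

The *level* of an atom is the least $c\ge0$, if any, such that the atom is derived when blocks $1,\dots,c$ are wholly true and the others wholly false. The atom $+\partial q_c$ has level $c$. Now make the blocks before $c$ true and those after $c$ false, and let block $c$ vary. Atoms of level below $c$ are always derived. Atoms of higher level, or of no level, are never derived. After substituting these constants, the clauses whose heads have level $c$ form a program for $f_M$.

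These $m$ sets of clauses are disjoint, so there are more than $m\sigma$ clauses. Since $|D|=o(m\sigma)$, the cost of $D$ is $\Omega(n^3/\log^2n)$. Finally, take $n$ to be a sufficiently small constant multiple of $\sqrt{N\log N}$. $\Box$

### 4.3 Two Kinds of Policy

For the rest of this section, fix a policy $\pi$ other than team defeat. Let $I_\kappa$ be the contest with $\kappa$ defenders and $\kappa$ attackers, in which the $i$th defender beats only the $i$th attacker.

Some contest $X$ is lost under $\pi$ but won under team defeat. It has $\kappa\ge1$ attackers, by (P1). Choosing a defender to beat each of them shows that $I_\kappa\sqsubseteq X$, so $I_\kappa$ is lost. Now let $\kappa\ge1$ be least such that $I_\kappa$ is lost. Then $\kappa\ge2$, by (P1).

Call a contest *good* if its disjoint union with $I_{\kappa-2}$ is won, and *bad* otherwise. Then:

- **(G1)** A contest in which one defender beats every attacker is good, since $I_{\kappa-1}$ is won.
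- **(G2)** $I_2$ is bad.
- **(G3)** If $X\sqsubseteq X'$ and $X'$ is bad, then $X$ is bad.

Each theory below has heads $q$ and $\neg q$ only. We add to it, without further mention, $\kappa-2$ pairs of rules $\Rightarrow q$ and $\Rightarrow\neg q$, the first of each pair superior to the second. The program of Lemma 1 then derives $-\partial q$ exactly when, among the other rules, the undiscarded defenders and the applicable attackers form a bad contest.

A contest is *$j$-covered* if, for every set of at most $j$ attackers, some defender beats all its members. We call $\pi$ *lenient* if, for some $j\ge1$, all $j$-covered contests are good. Otherwise $\pi$ is *demanding*. Individual defeat is demanding. The policy that asks any two attackers to have a common superior is lenient.

### 4.4 Lenient Policies

A lenient policy can detect cliques. We need the clique bound of [18, 1] for recursive programs. Such extensions are known [12, 4], and we include the standard argument in the form required here.

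A *sunflower* is a family of distinct sets, any two of which have the same intersection, called the *core*. Every family of more than $i!(\lambda-1)^i$ sets of size $i$ contains a sunflower with $\lambda$ members [7].

**Lemma 2.** Fix $K\ge3$. A program that takes the edges of an $m$-vertex graph as inputs, and derives its output exactly when the graph has a $K$-clique, has $\Omega(m^K/\log^{2K}m)$ clauses.

*Proof.* We may assume that there are at most $m^K$ clauses. Let $\lambda=\lceil3K^{K+1}\ln m\rceil$. For each atom $g$ we build a family $\mathcal F_g$ of vertex sets of size less than $K$. Initially the input for an edge has just that edge, and the other families are empty. We apply two steps until nothing changes.

1. For a clause with head $g$, choose one member from the family of each body atom. If their union has size less than $K$, add it to $\mathcal F_g$.
2. If $\mathcal F_g$ contains a sunflower with $\lambda$ members, add its core.

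Colour the vertices independently and uniformly with $K-1$ colours, and join vertices of different colours. The resulting graph has no $K$-clique. Call a set *rainbow* if its vertices have distinct colours. Consider the assertion that every atom with a rainbow member in its family is derived from this graph.

The assertion holds initially, and step 1 preserves it. Step 2 can break it only if the core is rainbow and none of the $\lambda$ members is. Given a rainbow colouring of the core, the members are rainbow independently, each with probability at least $K^{-K}$. So one step breaks the assertion with probability at most $m^{-3K}$. There are $O(m^{2K})$ steps, so the assertion holds at the end with probability $1-o(1)$. Any fixed set of size less than $K$ is rainbow with probability at least $K^{-K}$. It follows that the family of the output is empty.

Now let the graph consist of a clique on a $K$-set $Q$. The output is derived, so there is a first derived atom whose family has no member inside $Q$. It is not an input. By step 1, the clause that derives it has two body atoms, and $Q$ is the union of an inclusion-minimal member of each of their families. By step 2, the minimal members of a family contain no sunflower with $\lambda$ members, so there are $O(\lambda^K)$ of them. Each clause therefore accounts for $O(\lambda^{2K})$ of the $\binom mK$ sets $Q$. $\Box$

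We split a clique into two halves, as in [5]. Arrays of vertex pairs then provide the gap between $I_2$ and the $j$-covered contests.

**Proposition 3.** Let $\pi$ be lenient and $\varepsilon>0$. For all large $N$, some local theory of size at most $N$ has cost at least $N^{2-\varepsilon}$.

*Proof.* Suppose that all $j$-covered contests are good, and fix $k>2j^2$. For each unordered pair $xy$ of distinct vertices in $\{1,\dots,m\}$ take parameters $\mathit{edge}_{xy}$ and $\mathit{gap}_{xy}$. A graph gives them the values 1 and 0, respectively, if $xy$ is an edge. Otherwise it gives both the value $\frac12$.

For each $k$-set $a$ of vertices there are two rules for $\neg q$, called $\mathit{left}(a)$ and $\mathit{right}(a)$. Both have body $\{\mathit{edge}_{xy}:x,y\in a,\ x\ne y\}$. They are applicable exactly when $a$ is a clique.

For each $j\times j$ array of ordered pairs of vertices there is a rule for $q$. Its body contains $\mathit{gap}_{xy}$ for each entry $(x,y)$ with $x\neq y$. It is undiscarded exactly when no entry is an edge. It is superior to $\mathit{left}(a)$ if some row of the array has all its first components in $a$. It is superior to $\mathit{right}(a)$ if some column has all its second components in $a$. The theory has size $O(m^{k+2j^2})$.

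Suppose the graph has a $2k$-clique, with halves $a$ and $b$. An array that beats both $\mathit{left}(a)$ and $\mathit{right}(b)$ has an entry in $a\times b$, where the relevant row and column cross. Its rule is therefore discarded. So no undiscarded defender beats both of these applicable attackers. The contest $X$ then satisfies $X\sqsubseteq I_2$, and is bad.

Suppose the graph has no $2k$-clique. The array whose entries are all $(1,1)$ is undiscarded, so there is a defender. Take a non-empty set of at most $j$ applicable attackers, and list their cliques as $a_1,\dots,a_j$, repeating if necessary. Each product $a_i\times a_l$ contains a pair that is not an edge, possibly a pair $(x,x)$, since otherwise $a_i\cup a_l$ would be a $2k$-clique. Put such a pair in position $(i,l)$. This array is undiscarded and beats all the chosen attackers. The contest is $j$-covered, and so is good.

Thus the program of Lemma 1, with $\mathit{edge}^+_{xy}$ and $\mathit{gap}^-_{xy}$ identified, detects $2k$-cliques. By Lemma 2 the cost is $\Omega(m^{2k}/\log^{4k}m)$. Choose $k$ so that $2k/(k+2j^2)>2-\varepsilon$, and take $m$ as large as the bound $N$ allows. $\Box$

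### 4.5 Demanding Policies

For a demanding policy, the only contests known to be good are those in (G1). We shall use $n$ of them, one for each defender. The proof of Lemma 2 abandons a test graph as soon as one step goes wrong on it, which we cannot afford with $n$ tests and nearly $n^2$ clauses. We shall record the errors made on each test, and abandon it only when they become numerous.

First we construct the priorities. Fix $0<\beta<1/10$ and put

$$h=\lceil3/\beta\rceil,\qquad d=2h+4,\qquad j=\lceil2d/\beta\rceil.$$

Fix any integer $k>j$. All of these are constants, while $n$ grows and $L=\lceil n^\beta\rceil$. We refer to $n$ defenders as *rows* and $n$ attackers as *columns*.

**Lemma 3.** For all large $n$ there is a relation "beats" from rows to columns with these properties.

(a) There are subsets $U_r$ and $V_s$ of a set of $O(L^2)$ points such that row $r$ beats column $s$ exactly when $U_r\cap V_s\ne\emptyset$.

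(b) Given any $L$ rows, and any $L$ pairwise disjoint non-empty sets of at most $d$ columns each, one of the rows beats every member of one of the sets.

(c) For at least half of the $k$-sets $S$ of columns, no row beats more than $j$ members of $S$.

*Proof.* Let $c=\lceil1/\beta\rceil$, and take a prime $p$ with $2cL\le p\le4cL$. The points are the elements of $\mathbb F_p^2$. As in the designs of [17], let the sets $U_r$ be the graphs of distinct polynomials of degree less than $c$. There are $p^c\ge n$ of these. Two graphs share fewer than $c$ points. So among any $L$ rows, each has at least $p/2$ *private* points, which belong to none of the others.

Let $\gamma=L^{-1/(2d)}$. Put each point into each $V_s$ independently with probability $\gamma/p$, and define the relation by (a).

Fix rows and sets as in (b). The events that $V_s$ contains a private point of $r$ are independent over the pairs $(r,s)$. Each has probability at least $1-e^{-\gamma/2}\ge\gamma/4$. So (b) fails for this choice with probability at most

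$$\bigl(1-(\gamma/4)^d\bigr)^{L^2}\le\exp(-4^{-d}L^{3/2}).$$

There are at most $n^{(d+1)L}$ choices, so (b) holds with probability $1-o(1)$.

A fixed row beats the columns independently, each with probability at most $\gamma$. Also $\gamma^j\le1/n$. For a fixed $k$-set, the probability that some row beats more than $j$ of its members is therefore at most $n2^k\gamma^{j+1}\le2^k\gamma=o(1)$. By Markov's inequality, (c) holds with probability $1-o(1)$. $\Box$

Let $B_r$ be the set of columns beaten by row $r$.

**Lemma 4.** Let $n$ be large and let the relation satisfy (b). Suppose that a program has the columns as inputs. Suppose that it derives its output from at least half of the $k$-sets of columns, but from none of the sets $B_r$. Then it has more than $n^2/L^8$ clauses.

*Proof.* Suppose that it has $\sigma\le n^2/L^8$ clauses, and hence $O(n^2)$ atoms. For an atom $g$, let $Z(g)$ be the set of rows $r$ such that $g$ is not derived from $B_r$. For the output, $Z(\mathit{out})$ contains every row. For any clause with head $g$, each row of $Z(g)$ lies in $Z(u)$ for some body atom $u$.

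*The construction.* We maintain three kinds of object, all of which only grow.

- Each row $r$ has a set $E_r$ of columns that it does not beat, initially empty. The row is *live* while $|E_r|\le n/L$.
- Each atom $g$ has a family $\mathcal T_g$ of sets of at most three columns, whose union we call $K_g$. For an input $s$, the family is permanently $\{\emptyset,\{s\}\}$. For other atoms it is initially $\{\emptyset\}$.
- Each pair $(g,C)$ with $C\in\mathcal T_g$ has a family $\mathcal Y(g,C)$ of pairwise disjoint sets of columns, initially empty.

Let $Z(g,C)$ be the set of live rows in $Z(g)$ that beat every member of $C$. This set only shrinks. We apply the following steps, for non-input atoms $g$ and sets $C\in\mathcal T_g$ with $|C|\le2$, until nothing changes.

1. Suppose $|Z(g,C)|\ge L$. Let $Y$ be a set of at most $d$ columns, disjoint from $C$ and from the members of $\mathcal Y(g,C)$, such that no row of $Z(g,C)$ beats every member of $Y$. Add $Y$ to $\mathcal Y(g,C)$, and add $C\cup\{s\}$ to $\mathcal T_g$ for each $s\in Y$.
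2. Suppose $|Z(g,C)|<L$. Let $r\in Z(g,C)$, and let $u$ be a body atom of a clause with head $g$. Add to $E_r$ the columns of $K_u$ that $r$ does not beat.

*Some row remains live.* The sets $Y$ in step 1 are non-empty. If $\mathcal Y(g,C)$ received an $L$th member, then its members and $L$ rows of the current $Z(g,C)$ would violate (b). So each $C$ gives rise to fewer than $dL$ larger sets. Hence $\mathcal T_g$ has $O(L^3)$ members, of which $O(L^2)$ have size at most 2, and $|K_g|=O(L^3)$.

For a given $(g,C)$, step 2 involves fewer than $L$ rows over the whole construction, since $Z(g,C)$ only shrinks. Therefore

$$\sum_r|E_r|=O(\sigma\cdot L^2\cdot L\cdot L^3)=O(n^2/L^2).$$

Only $O(n/L)$ rows cease to be live. Fix a row $r_0$ that is live at the end. From now on, all objects have their final values.

*A typical input.* A *transversal* for $(g,C)$ is a set of columns that meets $E_r$ for every $r\in Z(g,C)$. There are at most $(n/L)^i$ inclusion-minimal transversals of size $i$. Indeed, each can be generated in $i$ steps, by repeatedly choosing a member of the first $E_r$ not yet met.

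A random $k$-set $S$ contains a given $i$-set with probability at most $(k/n)^i$. We claim that with probability $1-o(1)$ it has three properties:

(i) $S$ contains no three-element member of any $\mathcal T_g$;

(ii) $S$ contains no minimal transversal of size greater than $h$, for any $g$ and $C\in\mathcal T_g$;

(iii) $S$ is disjoint from $K_{\mathit{out}}\cup E_{r_0}$.

There are $O(n^2L^3)=o(n^3)$ pairs $(g,C)$. Each violates (i) with probability $O(n^{-3})$. Each violates (ii) with probability at most $\sum_{i>h}(k/L)^i=O(n^{-3})$. Property (iii) fails with probability $O(L^3/n+1/L)$. This proves the claim. We may thus fix a set $S$ that satisfies (i)–(iii) and from which the output is derived.

*The induction.* We show that, for every atom $g$ derived from $S$, there is $C\in\mathcal T_g$ such that $C\subseteq S$ and $S$ is a transversal for $(g,C)$. For an input $s\in S$, take $C=\{s\}$, since $Z(s,\{s\})$ is empty.

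Let $g$ be derived by a clause whose body atoms $u$ have such sets $C_u$. By (i), $|C_u|\le2$. Choose a minimal transversal $Y_u\subseteq S$ for $(u,C_u)$. By (ii), $|Y_u|\le h$. Each live row $r\in Z(g)$ lies in some $Z(u)$, and for that $u$,

$$r\text{ fails to beat some member of }C_u,\quad\text{or}\quad E_r\cap Y_u\ne\emptyset.\tag{$*$}$$

Let $C$ be inclusion-maximal among the members of $\mathcal T_g$ contained in $S$. By (i), $|C|\le2$.

Suppose that $|Z(g,C)|\ge L$, and put $Y=\bigcup_u(C_u\cup Y_u)\setminus C$. Then $Y\subseteq S$ and $|Y|\le2h+4=d$. Every row of $Z(g,C)$ beats all of $C$, so by $(*)$ it fails to beat some member of $Y$. As step 1 no longer applies, $Y$ must meet a member of $\mathcal Y(g,C)$, say in $s$. But then $C\cup\{s\}$ belongs to $\mathcal T_g$, contrary to the choice of $C$.

Hence $|Z(g,C)|<L$. Let $r\in Z(g,C)$. In the first case of $(*)$, step 2 has placed a member of $C_u\subseteq S$ in $E_r$. In the second case, $E_r$ meets $Y_u\subseteq S$. So $S$ is a transversal for $(g,C)$, and the induction is complete.

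Apply this to the output. By (iii), its set $C$ is empty. Since $r_0\in Z(\mathit{out},\emptyset)$, the set $S$ meets $E_{r_0}$. This contradicts (iii). $\Box$

**Proposition 4.** Let $\pi$ be demanding and $\varepsilon>0$. For all large $N$, some local theory of size at most $N$ has cost at least $N^{2-\varepsilon}$.

*Proof.* Choose $0<\beta<1/10$ with $(2-8\beta)/(1+2\beta)>2-\varepsilon$. This determines $j$. Let $X_0$ be a bad $j$-covered contest, and let $k$ be its number of attackers. By (G1), $k>j$. Take the relation of Lemma 3.

The theory has the following rules, for each row $r$, column $s$ and point $x$:

$$t_r:\ \Rightarrow q,\qquad a_s:\ z_s\Rightarrow\neg q,\qquad b_x:\ \mathit{nil}\Rightarrow\neg q,\qquad b'_x:\ \mathit{nil}\Rightarrow q.$$

Its priorities are $t_r>b_x$ for $x\in U_r$, then $b_x>b'_x$ for every $x$, and $b'_x>a_s$ for $x\in V_s$. By (a), $t_r\succ a_s$ exactly when $r$ beats $s$. The theory has size $O(nL^2)=O(n^{1+2\beta})$.

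For a set $S$ of columns, give $z_s$ the value 1 if $s\in S$ and $\frac12$ otherwise. The undiscarded defenders are the rows, and the applicable attackers are the members of $S$. Call this contest $X_S$.

If $S=B_r$, then $X_S$ is good, by (G1). If $S$ is one of the $k$-sets in (c), identify its members with the attackers of $X_0$. Each row beats at most $j$ of them, and some defender of $X_0$ beats all of those. Thus $X_S\sqsubseteq X_0$, and $X_S$ is bad.

The program of Lemma 1, with inputs $z_s^+$ and output $-\partial q$, therefore satisfies the hypotheses of Lemma 4. It has $\Omega(n^{2-8\beta})$ clauses. Since $2-8\beta>1+2\beta$, the cost is also $\Omega(n^{2-8\beta})$. Take $n$ as large as the bound $N$ allows. $\Box$

Theorem 1 and Propositions 3 and 4 together give a dichotomy.

**Theorem 3.** Let $\pi$ be a policy.

1. If $\pi$ is team defeat, every local theory of size $N$ has cost $O(N)$.
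2. Otherwise, for every $\varepsilon>0$ and all sufficiently large $N$, some local theory of size at most $N$ has cost at least $N^{2-\varepsilon}$. It can be chosen to have only defeasible rules, all with head $q$ or $\neg q$ for a single atom $q$, and to state priorities only between rules with complementary heads.

By Corollary 1, the exponent 2 is exact for individual defeat.

## 5 Discussion

The results refine the account in [15] of why defeasible logic is cheap.

- *Team defeat.* For each attacker, team defeat needs to know only whether some applicable defender lies above it. This information can be merged wherever paths of priorities meet. Other policies depend on which defender beats which attacker, and Theorem 3 shows that no ordinary theory can track this cheaply in general. For lenient policies the difficulty is present even without transitivity, since the theories of Proposition 3 have no chains of priorities.

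- *Locality.* In an ordinary theory, a priority between rules that do not conflict has no effect. Under the transitive reading it lets many conflicts share one hierarchy. Theorem 2 measures the resulting gain in succinctness, which in the worst case is a factor of order $\sqrt{N/\log N}$.

- *The target logic.* The second part of Theorem 3 also holds if the simulating theory uses individual defeat with explicit priorities. The condition for a rule then ranges over all its attackers except the $i$ stated to be inferior. A balanced tree over the attackers expresses this with $O((i+1)\log\sigma)$ clauses, where $\sigma=|D|+|D'|$. So Lemma 1 loses only a logarithmic factor. In particular, individual defeat cannot cheaply simulate its own transitive version.

- *The form of failure.* The lower bounds use additions containing rules $p^*\Rightarrow p^*$, which leave an atom undecided. They say nothing about simulations that need only withstand added facts. Nor do they bound the running time of algorithms that work directly on the priorities.

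## 6 Conclusion

We have shown that the linear complexity of defeasible logic extends to transitive priorities when they are local. Among the policies satisfying (P1)–(P3), team defeat is the only one for which such priorities can be eliminated at linear cost, with respect to addition of facts and rules. All the others have worst-case cost at least $N^{2-o(1)}$. For arbitrary priorities, the worst-case cost under team defeat is $\Theta(N^{3/2}/\sqrt{\log N})$.

It remains open whether the same distinctions hold when only facts may be added, and how quickly the conclusions of a single non-local theory can be computed.
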